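# On the Information Distance Between Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relatedness of $m$ learning tasks can be measured by the length $E_0^m$ of the shortest self-delimiting program that recovers all of them from any one. Mahmud proposed to characterize this length by $E_1^m$, the largest of $m$ conditional Kolmogorov complexities. Bauwens showed that the proposed equality fails in general, and proved it with error $O(\log m)$ for $n$-bit strings with $E_1^m\ge(5m)^m\log n$. In this paper we reduce the error to the optimal $\log m+O(1)$ and the threshold to $\log n+O(m\log(m\log n))$. We also study the largest possible value of $E_0^m-E_1^m$. For fixed $m$ it is $\log\log n-\log^{(m+1)}n$ up to a constant, so each further task adds one iteration of the logarithm. For growing $m$ it is $\log m+\log(m\log m+\log n)$, to within $\log\log\log m+O(1)$. Thus the worst-case coefficient of $\log m$ is 2, whereas for plain complexity it is 1.

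## 1 Introduction

A learner that transfers information between tasks needs some measure of how closely the tasks are related. Mahmud (2009) identifies a task with a program for a semimeasure, and measures relatedness by the Information Distance $E_0$ of Bennett et al. (1998). This is the length of the shortest program that converts each of two strings into the other. Bennett et al. showed that it agrees with $E_1(x,y)=\max\{K(x|y),K(y|x)\}$ up to a logarithmic term. Versions for many strings were studied by Long et al. (2008) and Vitányi (2011).

Theorems 3.10 and 3.14 of Mahmud (2009) assert that the logarithmic term can be replaced by a constant, both for two strings and for any fixed number $m$ of strings. For plain complexity this is true. Vitányi (2017) proved that the error there is at most $\log m+O(1)$, and that this is optimal. For prefix complexity the assertion is false. The proof uses programs as colors in a graph, but programs that halt on different inputs need not form a prefix-free set. After Shen pointed out the error, Bauwens (2020a) constructed pairs of $n$-bit strings with a gap of order $\log\log n$.

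The closest earlier work is Bauwens (2020b), which recovers the characterization at large distances. For two $n$-bit strings it holds up to a constant when $E_1\ge1.01\log n$ (Theorem 1.1 there). For $m$ strings it holds up to $O(\log m)$ when the maximum of the conditional complexities is at least $(5m)^m\log n$ (Theorem 1.3 there). This maximum never exceeds $mn+O(\log m)$, so the second result is vacuous once $m$ is as large as $\log n$. It also leaves open how the worst-case gap depends on $m$.

In this paper we address both issues. We prove the characterization with the optimal error $\log m+O(1)$ above a threshold of order $m\log m+\log n$ (Theorem 3.2). Neither term of the threshold can be dropped (Proposition 3.6). If an error $O(\log m)$ is acceptable, the threshold $1.01\log n$ works for all $m$ at once (Corollary 3.4). We also determine the worst-case gap, to within $\log\log\log m+O(1)$ for growing $m$ (Theorem 3.3) and to within a constant for fixed $m$ (Theorem 3.5). Sect. 3 states the results and reduces them to a game. Sect. 4 proves the upper bounds and Sect. 5 the lower bounds.

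## 2 Preliminaries

We write $l(x)$ for the length of a string $x$. We write $|S|$ for the size of a finite set, or for the total length of a union of intervals. Logarithms are binary, $\log^{(i)}$ is the $i$-fold iterate, and $\log^*n$ is the least $i$ with $\log^{(i)}n\le1$. The relations $\stackrel{+}{\le}$ and $\stackrel{+}{\ge}$ hide additive constants. Hidden constants do not depend on $m$ unless this is indicated, as in $O_m(1)$. Throughout, $n\ge2$ and $2\le m\le2^n$.

A *prefix machine* is a partial computable function $V(p,z)$ such that, for each input $z$, the halting programs $p$ form a prefix-free set. We fix a prefix machine $U$ that simulates every other one when a suitable fixed string is put in front of the program. Then $K(y|z):=\min\{l(p):U(p,z)=y\}$. Finite sets are encoded as sorted lists.

We use two standard facts.

*The Kraft–Chaitin theorem* (Chaitin, 1975). If integers $k_1,k_2,\dots$ with $\sum_i2^{-k_i}\le1$ arrive one at a time, one can computably assign to them, on arrival, disjoint dyadic subintervals of $[0,1)$ of lengths $2^{-k_i}$. Hence, if from $z$ one can enumerate pairs $(y,k)$ with $\sum2^{-k}\le1$, then $K(y|z)\stackrel{+}{\le}k$ for each pair.

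*Azuma's inequality* (Azuma, 1967). A martingale with $N$ increments, each at most $a$ in absolute value, ends at distance at least $\lambda$ from its initial value with probability at most $2\exp(-\lambda^2/(2Na^2))$.

## 3 Distances Between $m$ Tasks

In this section we first define the two distances and state our results. We then describe the game used in all the proofs.

### 3.1 The Gap Between the Distances

**Definition 3.1** *For a set $X$ of $m$ strings of length $n$, the Information Distance and the Cognitive Distance are*
$$E_0^m(X):=\min\{l(p):U(p,\langle x,m\rangle)=X\text{ for all }x\in X\},\qquad E_1^m(X):=\max_{x\in X}K(X|x,m).$$
*The worst-case gap $\Gamma(m,n)$ is the maximum of $E_0^m(X)-E_1^m(X)$ over all such $X$.*

Clearly $E_1^m\le E_0^m$. We supply $m$ as an input, following Vitányi (2017). Omitting it changes both quantities by $O(\log m)$. For fixed $m$ the definitions agree up to a constant with Definitions 3.12 and 3.13 of Mahmud (2009), since orderings and subsets of $X$ then take constantly many bits to specify.

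**Theorem 3.2** *There is a constant $c$ such that for every set $X$ of $m$ strings of length $n$,*
$$E_1^m(X)\ge\log n+c\,m\log(m\log n)\quad\Longrightarrow\quad E_0^m(X)\stackrel{+}{\le}E_1^m(X)+\log m .$$

The threshold is $O(m\log m+\log n)$. To see this, consider $m\ge\sqrt{\log n}$ and $m<\sqrt{\log n}$ separately.

**Theorem 3.3** *For all $m$ and $n$,*
$$\Gamma(m,n)\stackrel{+}{\le}\log m+\log(m\log m+\log n).$$
*If $4\log^*n\le m\le2^{n/6}$, then also*
$$\Gamma(m,n)\stackrel{+}{\ge}\log m+\log\Big(\frac{m\log m}{\log\log m}+\log n\Big).$$

The two bounds differ by at most $\log\log\log m+O(1)$. They agree up to a constant when $m\log m\le\log n$.

**Corollary 3.4** *Let $\epsilon>0$. If $E_1^m(X)\ge(1+\epsilon)\log n$, then*
$$E_0^m(X)\le E_1^m(X)+2\log m+\log\log m+O_\epsilon(1).$$

**PROOF.** If Theorem 3.2 does not apply, then $\epsilon\log n<cm\log(m\log n)$. By the case distinction above, this forces $\log n=O_\epsilon(m\log m)$. Now use Theorem 3.3. $\square$

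**Theorem 3.5** *For each fixed $m\ge2$ and all large $n$,*
$$\Gamma(m,n)=\log\log n-\log^{(m+1)}n+O_m(1).$$

The last statement shows that Theorem 3.2 is sharp in three respects.

**Proposition 3.6**

1. *For each $m\ge4$ and all large $n$, some $X$ satisfies the hypothesis of Theorem 3.2 and has $E_0^m(X)\stackrel{+}{\ge}E_1^m(X)+\log m$.*
2. *For fixed $m$ and $0<\epsilon<1$, the gap is unbounded over the sets with $E_1^m(X)\ge(1-\epsilon)\log n$.*
3. *For large $m$ and $6\log m\le n\le2^m$, some $X$ has $E_1^m(X)=\Omega(m\log m)$ and $E_0^m(X)\ge E_1^m(X)+2\log m$.*

### 3.2 The Allocation Game

As in Bauwens (2020a,b), we view programs as intervals that must be allocated online.

**Definition 3.7** *Let $\Lambda$ be a finite set of positive integers, called levels, and let $C$ be a positive integer. A $k$-cell is an interval $[i2^{-k},(i+1)2^{-k})\subseteq[0,C)$ with $i$ an integer. The $n$-bit strings are called vertices.*

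*In the game $G(m,n,\Lambda,C)$, Alice makes distinct requests $(X,k)$, where $X$ is a set of $m$ vertices and $k\in\Lambda$. The load of a vertex is the sum of $2^{-k}$ over the requests that contain it, and it must never exceed 1. Bob must answer each request at once with a $k$-cell that is disjoint from the answers to all earlier requests meeting $X$. Alice wins if he cannot, and otherwise Bob wins. A strategy for Alice is simple if it never names the same set twice.*

The game is finite. So one player has a winning strategy, and exhaustive search finds it.

**Lemma 3.8** *Let $\Lambda$ and $C$ be computable from $m$ and $n$.*

1. *If Bob wins, then $E_0^m(X)\stackrel{+}{\le}E_1^m(X)+\log C$ whenever $E_1^m(X)+1\in\Lambda$.*
2. *If Alice has a simple winning strategy, there are $X$ and $k\in\Lambda$ with $E_1^m(X)\stackrel{+}{\le}k$ and $E_0^m(X)>k+\lfloor\log C\rfloor$.*

*The constants depend only on the algorithm that computes $\Lambda$ and $C$.*

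**PROOF.** *Part 1.* Let Alice enumerate the pairs $(X,k)$ with $k\in\Lambda$ and $E_1^m(X)<k$. The load of $x$ is at most $\sum_X2^{-K(X|x,m)}\le1$. Encode a $k$-cell by its index $i$, written with $k+\lceil\log C\rceil$ bits. The codes of disjoint cells are not prefixes of each other. On program $p$ and input $\langle x,m\rangle$, simulate the play for $n=l(x)$, and output $X$ if $p$ encodes the answer to a request $(X,k)$ with $x\in X$. This is a prefix machine with the required program lengths.

*Part 2.* Let Bob respond to $(X,k)$ by searching for a program of length at most $k+\lfloor\log C\rfloor$ that outputs $X$ on $\langle x,m\rangle$ for every $x\in X$. He pads it with zeros to that length and answers with the $k$-cell of that index. Programs for distinct sets with a common element are not prefixes of each other, so his answers are legal. As Alice wins, one of his searches never ends, which gives the bound on $E_0^m$. The requests containing $x$ can be enumerated from $\langle x,m\rangle$, so the Kraft–Chaitin theorem gives the bound on $E_1^m$. $\square$

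## 4 Upper Bounds

In this section we give strategies for Bob, first for the high levels and then for the low ones.

### 4.1 Proof of Theorem 3.2

**Lemma 4.1** *There is a constant $c_1$ such that Bob wins $G(m,n,\Lambda,2^{14}m)$ whenever $\min\Lambda\ge\log n+c_1m\log(m|\Lambda|)$.*

The theorem follows by applying the lemma twice. For some constant $c_0$ we always have $E_1^m(X)+1\le k_2:=mn+c_0$. Put
$$k_1:=\lceil\log n+c_1m\log(mk_2)\rceil,\qquad k_0:=\lceil\log n+c_1m\log(mk_1)\rceil .$$
Lemmas 4.1 and 3.8 apply to each of the ranges of levels $[k_0,k_1]$ and $[k_1,k_2]$ that is nonempty. Since $k_1\le(m\log n)^{O(1)}$, we have $k_0=\log n+O(m\log(m\log n))$, as required.

Like the strategy of Bauwens (2020b), ours confines small cells to sparse regions. Here, however, regions belong to clusters of vertices, and clusters that often occur together are merged. This maintains a bound, (4.1) below, that resembles the spread condition of Alweiss et al. (2021). Within the regions we use the multiplicative reweighting that Blikstad et al. (2025) use for online edge coloring. The passage from a randomized strategy to a deterministic one is as in Ben-David et al. (1994).

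**PROOF.** [Proof of Lemma 4.1] Put
$$C:=2^{14}m,\quad r:=|\Lambda|,\quad\eta:=C^{-3},\quad\kappa:=C^6,\quad\theta:=1/(C^7r),\quad B:=\theta^{-9m}.$$
For a large enough $c_1$ the hypothesis gives $2^{\min\Lambda}\ge nB^4$. There are at most $\tau:=r2^{mn}$ requests. Write $(X_t,k_t)$ for request $t$, and $M_t:=C2^{k_t}$ for the number of cells of its level. Write $\langle f\rangle$ for the average of a function $f$ over $[0,C)$.

*Step 1: clusters.* An *atom* is a triple $a=(k,T,i)$, where $k\in\Lambda$ is its level, $T$ is a nonempty set of at most $m$ vertices called its cluster, and $1\le i\le\tau+1$. Put $\delta_a:=\theta^{2|T|-1}$. For a set $I$ of atoms put $\delta(I):=\prod_{a\in I}\delta_a$.

To request $t$ Bob attaches a set $J_t$ of atoms of level $k_t$ whose clusters partition $X_t$. From then on these atoms are *used*. For nonempty $I$, let $\nu(I)$ be the sum of $1/M_s$ over the requests $s$ so far with $I\subseteq J_s$. Call $I$ *saturated* if
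$$\nu(I)\ge\kappa^{1-|I|}\delta(I)/128 .$$
An atom $a$ is saturated if $\{a\}$ is. The *current* atom for $(k,T)$ is the unsaturated atom $(k,T,i)$ with the least $i$.

To find $J_t$, Bob starts with the partition of $X_t$ into singletons. As long as there are two or more parts whose current atoms of level $k_t$ form a saturated set, he merges those parts. Then $J_t$ is the set of current atoms of the final parts.

No nonempty $I\subseteq J_t$ is saturated before request $t$ is counted, and its saturation threshold is at least $1/B\ge1/M_t$. So at all times, and for all nonempty $I$,
$$\nu(I)\le\kappa^{1-|I|}\delta(I)/64. \tag{4.1}$$

We claim that for each vertex $x$,
$$\sum\{\delta_a:a\text{ is used and its cluster contains }x\}\le\frac1{32m}. \tag{4.2}$$
A used atom that is not saturated is current. So the unsaturated atoms with cluster $\{x\}$ contribute at most $r\theta\le1/(64m)$.

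To every other atom $a=(k,T,i)$ in the sum we assign a saturated set $I$. If $a$ is saturated, take $I=\{a\}$. Otherwise take a saturated set of level $k$ whose merging produced $T$. This assignment is injective. In both cases
$$\delta_a=\theta^{|I|-1}\delta(I)\le128(\theta\kappa)^{|I|-1}\nu(I).$$
Each assigned set has an atom whose cluster contains $x$. So $J_s$ includes at most $\binom{m-1}{j-1}$ assigned sets of size $j$, and none unless $x\in X_s$. The sum of $1/M_s$ over the requests containing $x$ is at most $1/C$. These atoms therefore contribute at most $128(1+\theta\kappa)^{m-1}/C\le1/(64m)$. This proves (4.2).

*Step 2: a randomized strategy.* Before the game Bob draws a region $R_a$ for each atom $a$. Each cell of level $\min\Lambda$ is put in $R_a$ with probability $\delta_a$, and all these choices are independent. He maintains weight functions $\rho_a^t$ on $[0,C)$, starting from $\rho_a^0:=\mathbf 1_{R_a}/\delta_a$.

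Let $p_s(z)$ be the probability, given the past, that his answer to request $s$ contains the point $z$. At request $t$ put
$$P_t:=\prod_{a\in J_t}\rho_a^{t-1},\qquad H_t:=\sum_{s<t,\ |J_s\cap J_t|\ge2}p_s .$$
Let $G_t$ be the set of points $z$ such that

(a) $z\notin R_b$ for every used atom $b\notin J_t$ whose cluster meets $X_t$;

(b) $H_t(z)\le\eta$;

(c) $\rho_a^{t-1}(z)\le2/\delta_a$ for all $a\in J_t$.

The function $P_t\mathbf 1_{G_t}$ is constant on $k_t$-cells. If its average is below $1/2$, Bob resigns. Otherwise he draws his answer $Q_t$ with probability proportional to it. He then sets
$$\rho_a^t(z):=\rho_a^{t-1}(z)\,\frac{\mathbf 1[z\notin Q_t]}{1-p_t(z)}\qquad(a\in J_t),$$
and leaves the other weights unchanged. Once play has ended, all weights stay fixed. By (c) and induction,
$$p_t\le\frac2{M_t}P_t\mathbf 1_{G_t}\le\frac{2B}{M_t}\le\eta,\qquad\rho_a^t\le3/\delta_a. \tag{4.3}$$

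The answer $Q_t$ is legal. Suppose $s<t$ and $x\in X_s\cap X_t$, and let $b\in J_s$ be the atom whose cluster contains $x$. If $b\in J_t$, then $\rho_b^{t-1}$ vanishes on $Q_s$. If $b\notin J_t$, then $Q_s\subseteq R_b$, and (a) applies.

Fix any deterministic strategy for Alice. We will show that with positive probability Bob never resigns. Then Alice has no winning strategy, so Bob has one.

*Step 3: products of weights.* A *test* is a product $Y=\prod_i\rho_{a_i}^{t_i}$ with $0\le t_i\le\tau$, where the atoms are distinct, their clusters have total size at most $3m$, and those with $t_i>0$ have a common level $k$. By (4.3), $Y\le B$. We claim that with positive probability
$$|\langle Y\rangle-1|\le1/C\quad\text{for every test }Y. \tag{4.4}$$

Fix a test, and put $M:=C2^k$ and $Y_t:=\prod_i\rho_{a_i}^{\min(t,t_i)}$. If request $t$ is answered, let $j_t$ count the $i$ with $a_i\in J_t$ and $t\le t_i$. Otherwise let $j_t:=0$. Define $\tilde Y_0:=Y_0$ and
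$$\tilde Y_t(z):=\tilde Y_{t-1}(z)\frac{\mathbf 1[z\notin Q_t]}{1-p_t(z)}\ \text{ if }j_t\ge1,\qquad\tilde Y_t:=\tilde Y_{t-1}\ \text{ if }j_t=0 .$$
The number $j_t$ is known before $Q_t$ is drawn, so $\tilde Y_t(z)$ is a martingale. Moreover
$$Y=\tilde Y_\tau\prod_{t:\,j_t\ge2}(1-p_t)^{-(j_t-1)}.$$

For any two atoms, the sum of $p_t(z)$ over the $t$ for which $J_t$ contains both is at most $2\eta$. To see this, apply (b) and (4.3) to the last nonzero term. Hence $\sum_{j_t\ge2}(j_t-1)p_t\le\binom{3m}2\,2\eta\le9m^2\eta$. Since $1/(1-p)\le e^{2p}$ for $0\le p\le1/2$, we get
$$\tilde Y_\tau\le Y\le e^{18m^2\eta}\,\tilde Y_\tau .$$

The initial value $\langle Y_0\rangle$ is an average of $C2^{\min\Lambda}$ independent variables in $[0,B]$ with mean 1. The increments of $\langle\tilde Y_t\rangle$ are at most $2B/M$ in absolute value, because $\tilde Y_t\le B$ and $\langle p_t\rangle=1/M$ when $j_t\ge1$. By (4.1) an atom of level $k$ lies in at most $M$ sets $J_t$, so at most $3mM$ steps have $j_t\ge1$.

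Apply Azuma's inequality to the initial value and to these steps. It gives $|\langle\tilde Y_\tau\rangle-1|\le2\eta$, and hence $|\langle Y\rangle-1|\le1/C$, except with probability at most
$$4\exp\Big(-\frac{\eta^22^{\min\Lambda}}{24mB^2}\Big)\le4e^{-nB}.$$
There are at most $2\tau^2$ atoms, and so at most $\tau^{12m}$ tests. As $12m\log\tau\le nB/2$, the union bound proves the claim.

*Step 4: Bob does not resign.* Assume (4.4) and consider request $t$. Write $J,P,M$ for $J_t,P_t,M_t$. We have $\langle P\rangle\ge1-1/C$. It suffices to show that imposing (a), (b) and (c) in turn removes at most $1/16$ from this average each time.

For (a), each atom $b\notin J$ satisfies $\langle P\mathbf 1_{R_b}\rangle=\delta_b\langle P\rho_b^0\rangle\le2\delta_b$. By (4.2) the total loss is at most $2m/(32m)=1/16$.

For (b), let $s<t$ and suppose $I:=J_s\cap J$ has at least two elements. Bound the factors of $P_s$ indexed by $I$ using (4.3). The remaining factors form a test together with $P$. So $\langle Pp_s\rangle\le4\cdot3^{|I|}/(M\delta(I))$. Summing with (4.1),
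$$\langle PH_t\rangle\le\sum_{I\subseteq J,\ |I|\ge2}\frac{4\cdot3^{|I|}\nu(I)}{\delta(I)}\le\frac1{16}\sum_{j\ge2}(3m)^j\kappa^{1-j}\le\frac{2m^2}\kappa .$$
By Markov's inequality the loss is at most $2m^2/(\kappa\eta)\le1/16$.

For (c), fix $a\in J$ and put
$$S:=\{s<t:J_s\cap J=\{a\}\},\quad u:=\frac1{M\delta_a},\quad F_s:=\prod_{b\in J_s\setminus\{a\}}\rho_b^{s-1},\quad\Delta:=u\sum_{s\in S}(F_s-1).$$
By (4.1), $u|S|\le1/64$.

Suppose $z$ satisfies (b) but $\rho_a^{t-1}(z)>2/\delta_a$. By the update rule, the sum of $p_s(z)$ over the $s<t$ with $a\in J_s$ exceeds $(\ln2)/2$. By (b), the terms with $s\in S$ sum to at least $1/4$. Condition (c) at time $s$ and (4.3) give $p_s\le4uF_s$. Thus $\Delta(z)\ge1/16-1/64>1/32$.

We now bound
$$\langle P\Delta^2\rangle=u^2\sum_{s,s'\in S}\langle P(F_s-1)(F_{s'}-1)\rangle .$$
Let $I:=J_s\cap J_{s'}$. If $I=\{a\}$, the summand expands into four tests and is at most $4/C$. Otherwise we bound one copy of each repeated atom's weight by (4.3), and the summand is at most
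$$\langle PF_sF_{s'}\rangle+\langle P\rangle\le4\cdot3^{|I|-1}\delta_a/\delta(I).$$
For fixed $s$, the sum of these latter bounds over $s'$, multiplied by $u$, is at most
$$\sum_{a\in I\subseteq J_s,\ |I|\ge2}\frac{4\cdot3^{|I|-1}\nu(I)}{\delta(I)}\le\frac1{16}\sum_{j\ge1}(3m/\kappa)^j\le\frac m\kappa .$$
Therefore $\langle P\Delta^2\rangle\le4/(64^2C)+m/(64\kappa)\le1/C$. The loss due to $a$ is thus at most $32^2/C$, and the loss due to all of $J$ is at most $1024m/C=1/16$. $\square$

### 4.2 Proof of the Upper Bound in Theorem 3.3

Let $L$ be the threshold of Theorem 3.2, rounded up. It remains to treat the sets with $E_1^m(X)+1\le L$.

Bob wins with $\Lambda=\{1,\dots,L\}$ and $C=mL$ by reserving a segment of length $m$ for each level. Indeed, the earlier answers that a request must avoid have total length less than $m$. Since $L=O(m\log m+\log n)$, Lemma 3.8 gives the bound. $\square$

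### 4.3 Proof of the Upper Bound in Theorem 3.5

For fixed $m$ we have $\log n\le L=O_m(\log n)$. So it suffices to prove the following.

**Lemma 4.2** *For fixed $m$ and large $L$, Bob wins $G(m,n,\{1,\dots,L\},C)$ with $C=O_m(L/\log^{(m-1)}L)$.*

**PROOF.** Let $d:=m-1$. Let $w_0$ be the least power of two that is at least $L$. For $1\le i\le d$ let $w_i$ be the largest power of two that is at most $(\log w_{i-1})/8$. Then $w_d=\Omega_m(\log^{(d)}L)$, so all the $w_i$ are large. An *$i$-window* is a set of levels $\{e+1,\dots,e+w_i\}$, where $0\le e<w_0$ and $w_i$ divides $e$. Its *boxes* are the $e$-cells.

For $i\ge1$, call a member $x$ of a request $(X,k)$ *$i$-light* if its load from the $i$-window containing $k$, including this request, is at most $2^{-w_i}$. No member is 0-light. An $i$-light member is also $(i+1)$-light.

Within one $i$-window, a vertex is $i$-light in at most $2^{-w_i}2^{e+w_i}=2^e$ requests. Hence:

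$(*)$ *The answers to these requests lie in boxes of total length at most 1.*

*Case 1: at least $m-1$ members of $X$ are $d$-light.* Bob reserves for this case a segment of length $m+3$ for each $d$-window. He names a member $x$ the *owner* of the request, so that all the other members are $d$-light.

He discards every box of the segment that contains the answer to an earlier request in which some vertex of $X$ was a $d$-light member. By $(*)$ these boxes have total length at most $m$. A vertex that is $d$-light now was $d$-light in all its earlier requests from the window. So in the other boxes he need only avoid answers owned by $x$. He also discards the boxes that are more than half filled by answers owned by $x$. These have total length at most 2.

Some box remains. In it he answers by the Kraft–Chaitin procedure, run separately for each owner and box. This succeeds because a $k$-cell is at most half a box.

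*Case 2: at most $d-1$ members are $d$-light.* The number of $i$-light members cannot then increase at every step from $i=0$ to $i=d$. So for some $i\in\{1,\dots,d\}$, each member is either $(i-1)$-light or not $i$-light. Fix such an $i$, and let $W$ be the $(i-1)$-window containing $k$.

We use the cover-free families of Kautz and Singleton (1964). Take a prime $p$ between $w_{i-1}^{1/3}$ and $3w_{i-1}^{1/3}$. For the pair $(i,W)$ Bob reserves $p^2$ segments of length $2m+1$, indexed by $\mathbb F_p^2$. He associates with the levels in $W$ distinct polynomials of degree at most 2 over $\mathbb F_p$.

Let $H(x)$ be the union of the $i$-windows from which $x$ currently has load more than $2^{-w_i}$. Then $|H(x)|\le w_i2^{w_i}<p/(2m)$. The graphs of two of the polynomials share at most two points. So some point on the graph for $k$ lies on no graph for another level in $W\cap\bigcup_{x\in X}H(x)$. Bob uses the segment with this index.

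Consider an earlier answer in this segment to a request containing $x\in X$. Either $x$ was $(i-1)$-light in that request, or its level lies in $H(x)$ and therefore equals $k$. By $(*)$ and the bound on loads, the $k$-cells ruled out by $x$ have total length at most 2. So a legal answer exists.

The reserved segments have total length
$$(m+3)\frac{w_0}{w_d}+\sum_{i=1}^d\frac{w_0}{w_{i-1}}\,O\big(m\,w_{i-1}^{2/3}\big)=O_m(w_0/w_d).\qquad\square$$

## 5 Lower Bounds

In this section we give strategies for Alice. They use the observation behind the counterexample of Bauwens (2020a): a small answer adds little load to a vertex, yet it rules out every larger cell that contains it. The first strategy applies this observation recursively and needs very many vertices. The second needs only $m^6$ vertices.

### 5.1 A Recursive Strategy

A *history* is a finite set of cells. In the *copy game* Alice has a stock of histories, initially just the empty one. She moves by naming a level $k\in\Lambda$ and an $m$-tuple of histories from her stock, each of total length at most $1/2$. Bob must answer with a $k$-cell disjoint from all their cells. Each of the $m$ histories, extended by this cell, is then added to the stock. Nothing is ever removed.

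The next lemma is a pigeonhole argument of the kind used by Bar-Noy et al. (1992) and Bauwens (2020a).

**Lemma 5.1** *Let $\max\Lambda\le f$ and $R:=2m^2C2^f$. If Alice can win the copy game within $\sigma$ moves and $R^\sigma\le2^n$, then she has a simple winning strategy in $G(m,n,\Lambda,C)$.*

**PROOF.** With $t$ moves left, Alice keeps for each history in stock a pool of $R^t$ vertices whose answers so far form exactly that history. She also ensures that no two pooled vertices have been in a common request. This makes her strategy simple.

To imitate a move she makes $R^t/(2m)$ requests on disjoint sets, taking the $i$th member of each from the pool of the $i$th history. This uses at most half of any pool. Some $mR^{t-1}$ of these requests get the same answer, which she treats as Bob's move. She divides them into $m$ equal groups, and from the requests in the $i$th group she keeps only the $i$th members. These form the new pools. $\square$

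For the induction we need a variant in which the available space may grow.

**Definition 5.2** *A triple $(s,w,A)$ is forcing if, for all $C$ and all $f\ge w$, Alice has a strategy for the following variant of the copy game, played with $s$-tuples and with levels in $(f-w,f]$.*

*An arbitrary finite union of cells $D$ is given. Bob must either give a legal answer contained in $D$, or pass. A pass leaves the stock unchanged, and allows him to add to $D$ one cell of level at most $f-w$ that is disjoint from $D$. Play continues while $|D|<A$. The strategy must always supply a move, and must ensure that Bob gives at most $sw2^f$ answers.*

**Lemma 5.3** *Let $q,r,u,g$ be positive integers.*

1. *$(q,1,q/2)$ is forcing.*
2. *If $(s,w,A)$ is forcing, $A\ge1/2$ and $u2^g\ge6rA$, then $(s+u,\ r(w+g),\ rA)$ is forcing.*

**PROOF.** *Part 1.* Alice keeps a $q$-tuple of histories, initially empty, and plays it at level $f$. She adds each answer to one component of total length less than $1/2$. The answers are disjoint and lie in $D$. So while $|D|<q/2$, such a component exists and there are fewer than $q2^f$ answers.

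*Part 2.* Put $f_j:=f-j(w+g)$. Alice keeps a $u$-tuple $y$ of histories, initially empty. To *record* an answer means to add it to a component of $y$ of least total length. Let $F(y,e)$ be the union of the $e$-cells that lie in the present set $D$ and are disjoint from all cells of $y$.

She plays in stages $j=0,\dots,r-1$. Let $y_j$ be the value of $y$ at the start of stage $j$, and put
$$D_j:=F(y_j,f_j)\setminus F(y,f_{j+1}).$$
In stage $j$ she runs a new copy of the given strategy, with top level $f_j$ and set $D_j$, and appends $y$ to each of its tuples. The stage ends when $|D_j|\ge A$. Bob has three kinds of response.

- He passes. A cell that he adds to $D$ has level at most $f_r$ and is disjoint from the cells of $y$. It is therefore added to both sets in the definition of $D_j$, and $D_j$ is unchanged. The same holds for the final sets of the earlier stages. Alice reports a pass to the inner strategy.
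- He gives an answer contained in $D_j$. Alice reports this answer.
- He gives an answer not contained in $D_j$. Every legal answer lies in $F(y_j,f_j)$. So this one meets, and hence lies in, an $f_{j+1}$-cell $Q\subseteq F(y,f_{j+1})$. Alice records the answer, which enlarges $D_j$ by exactly $Q$. She reports a pass that adds $Q$. This is allowed because $f_{j+1}\le f_j-w$.

In stage $j$ she records at most $A2^{f_{j+1}}+1\le3A2^{f_{j+1}}$ answers. Each has length at most $2^{-f_{j+1}-g-1}\le1/4$. The total recorded length is at most $3rA/2^{g+1}\le u/4$, so no component of $y$ exceeds $1/2$. The number of answers is at most
$$rsw2^f+u2^f\le(s+u)\,r(w+g)\,2^f .$$
Finally, the sets $F(y_j,f_j)$ decrease with $j$. So if all $r$ stages end, then $D$ contains $r$ disjoint sets of length at least $A$, and $|D|\ge rA$. $\square$

Every triple built from $(q,1,q/2)$ in this way satisfies $1/2\le A\le qw/2$.

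**Lemma 5.4**

1. *For fixed $d\ge0$ and large $W$, there is a forcing triple $(d+1,w,A)$ with $w\le W$ and $A=\Omega_d(W/\log^{(d)}W)$.*
2. *For all positive integers $q$ and $W$, there is a forcing triple $(s,w,A)$ with $s\le2q+2\log^*W$, $w\le W$ and $A=\Omega(qW)$.*

**PROOF.** *Part 1.* For $d=0$ take $(1,1,1/2)$. For $d\ge1$ take the triple for $d-1$ and $v:=\lfloor\log W\rfloor$. Apply Lemma 5.3 with $u=1$, $g=\lceil\log(3W)\rceil$ and $r=\lfloor W/(v+g)\rfloor$. Its condition holds because $6rA\le3rv\le3W$. Moreover
$$rA=\Omega_d\Big(\frac W{\log W}\cdot\frac v{\log^{(d-1)}v}\Big)=\Omega_d\Big(\frac W{\log^{(d)}W}\Big).$$

*Part 2.* Let $W_*$ be a large constant. Put $W_0:=W$ and $W_{i+1}:=\lfloor(\log W_i)^2\rfloor$, and stop at the first $W_d\le W_*$. Then $W_{i+1}\le\sqrt{W_i}$ and $W_{i+2}\le\log W_i$, so $d\le2\log^*W$.

Start from $(q,1,q/2)$. For $i=d-1,\dots,0$ apply Lemma 5.3 with
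$$u_i=\lceil q/W_i\rceil,\qquad g_i=\lceil2\log W_i\rceil+2,\qquad r_i=\lfloor W_i/(W_{i+1}+g_i)\rfloor .$$
After step $i$ the second entry of the triple is at most $W_i$. The condition holds because $6r_iA\le3qr_iW_{i+1}\le3qW_i\le u_i2^{g_i}$.

We have $\sum_iu_i\le q+d$. Also $r_i\ge(1-O(1/\log W_i))W_i/W_{i+1}$, and $\sum_{i<d}1/\log W_i\le2/\log W_*$. Hence $\prod_ir_i\ge W/(2W_*)$. $\square$

### 5.2 Proof of the Lower Bound in Theorem 3.5

Let $n$ be large, let $m\le\log n$, and put $f:=\lfloor\log n-4\log\log n\rfloor$. Take a triple $(s,w,A)$ from Lemma 5.4 with $s\le m$, $w\le f$ and $A>1$. Put $C:=\lceil A\rceil-1$.

Alice takes $D=[0,C)$ and pads her tuples with empty histories. She wins the copy game within $\sigma=mf2^f+1$ moves, using levels in $(f-w,f]$. Since $C\le mf$, we have $\sigma\log R=O(n/\log n)$, so Lemma 5.1 applies. Lemma 3.8 now gives $\Gamma(m,n)\stackrel{+}{\ge}\log A$.

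For fixed $m$, Part 1 of Lemma 5.4 with $d=m-1$ and $W=f$ gives
$$\Gamma(m,n)\ge\log\log n-\log^{(m+1)}n-O_m(1).\qquad\square$$

### 5.3 Proof of the Lower Bound in Theorem 3.3

We may assume that $m$ is large, since $4\log^*n\le m$ bounds $n$ otherwise. Then $n\ge6\log m$ is large as well.

If $m\le\log n$, apply the argument of Sect. 5.2 to Part 2 of Lemma 5.4, with $q=\lfloor m/4\rfloor$ and $W=f$. This gives $\Gamma(m,n)\stackrel{+}{\ge}\log m+\log\log n$. That settles the case $\log n\ge m\log m/\log\log m$. The remaining case follows from Lemma 3.8 and the next lemma.

**Lemma 5.5** *For large $m$ and $n\ge6\log m$, Alice has a simple winning strategy in a game $G(m,n,\Lambda,C)$ in which $C=\Omega(m^2\log m/\log\log m)$ and all levels are $\Theta(m\log m)$.*

**PROOF.** Put
$$s:=\lfloor m/4\rfloor,\quad r:=\lfloor m/1000\rfloor,\quad v:=\Big\lfloor\frac{\log m}{\log\log m}\Big\rfloor,\quad g:=\lceil5\log\log m\rceil,\quad h:=\lceil14\log m\rceil,$$
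$$p:=(\log m)^3/m,\qquad f_j:=(2r-j)h,\qquad C:=\lfloor rvs/8\rfloor\le m^3 .$$
Note that $2^{vg}\le m^6$. There are phases $j=0,\dots,r-1$, each with stages $i=0,\dots,v-1$. Within phase $j$ write $k_i:=f_j-ig$. Stage $i$ uses level $k_i$. Suppose that Bob answers every request.

*Teams.* A stage has $s$ teams, and each team makes $2^{k_i-1}$ requests. Take new vertices $z_{ab}=z_{ba}$ for $1\le a,b\le s$. Every request of team $a$ contains $z_{a1},\dots,z_{as}$. These vertices get load at most 1, and any two requests of the stage meet. So the answers of a stage are disjoint and have total length $s/2$. (Vitányi (2017) also obtains his lower bound from an intersecting family.)

The total number of requests is at most $m^32^{f_0}\le m^{m/25}$. So is the number of cells of any level up to $f_0$.

*Populations.* There is one global population $V$ of $m^5$ vertices. Each stage $i$ of each phase also has its own population $V_i$ of $m^2$ new vertices. A vertex *touches* a cell if the answer to some request containing the vertex meets that cell. For a population $W$, a cell is *$W$-dense* if at least $p|W|$ vertices of $W$ touch it.

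Let $Z_j$ be the union of the $f_j$-cells that are $V$-dense after the first $j$ phases. Then $Z_j\subseteq Z_{j+1}$. Within a phase, let $Y_i$ be the union of the $k_{i+1}$-cells that are $V_i$-dense at the end of stage $i$.

*Blockers.* At the start of phase $j$, Alice gives each team of the phase a group of $\lfloor s/v\rfloor$ blockers from $V$. At the end of stage $i$, she gives each team of the later stages of the phase such a group from $V_i$. A team includes all its blockers, at most $s$ vertices, in each of its requests. No vertex is a blocker twice, so this role adds at most $1/2$ to any load.

Call one of the dense cells that make up $Z_j$, or $Y_i$, *missed* if some group chosen at that moment has no member touching it. Suppose the groups are chosen as random disjoint sets of vertices that have not yet been blockers. At most $m^3$ vertices of $V$, and none of $V_i$, have been blockers before. So a given group misses a given dense cell with probability at most $(1-p/2)^{\lfloor s/v\rfloor}\le m^{-20}$. Alice can therefore choose the groups so that, each time, the missed cells have total length at most $Cvs\,m^{-20}\le m^{-15}$.

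An answer of stage $i$ that meets $Z_j\cup Y_0\cup\dots\cup Y_{i-1}$ must contain a missed cell, and it is at most $2^{vg}\le m^6$ times as long as that cell. Hence:

(i) *The answers of stage $i$ that meet $Z_j\cup Y_0\cup\dots\cup Y_{i-1}$ have total length at most 1.*

*Recorders.* Each request of stage $i$ also contains $s$ recorders from $V$ and $s$ recorders from $V_i$, chosen anew for that request. It is filled up to size $m$ with new vertices that are fixed for the team. Fewer than $m^6$ vertices are used in all.

A vertex is eligible as a recorder if it is not a blocker of the team and its load from serving as a recorder is at most $1/4$. So this role also adds at most $1/2$ to any load. The total recorder load is at most $m^2/32$ on $V_i$ and at most $m^4$ on $V$. Hence at least half of each population is always eligible.

The *target cells* are the $f_{j+1}$-cells for $V$ and the $k_{i+1}$-cells for $V_i$. Alice chooses the recorders from each population $W$ so that every target cell that is not yet $W$-dense is touched by fewer than $s/2$ of them. She also ensures that the requested set is new.

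Such a choice exists. A random group of eligible vertices fails for a given cell with probability at most $2^s(2p)^{s/2}\le m^{-m/10}$. Given the rest of the request, a random group from $V$ repeats a given earlier set with probability at most $(2s/m^5)^s\le m^{-m/10}$. So the union bound applies.

Each answer inside a target cell that is not $W$-dense thus makes at least $s/2$ further vertices of $W$ touch that cell. A target cell that is still not dense at the end of the phase (for $V$) or stage (for $V_i$) therefore contains at most $2p|W|/s$ answers of that phase or stage. This number is at most $m^5$ for $V$, and at most $9(\log m)^3$ for $V_i$. We obtain:

(ii) *The answers of phase $j$ outside $Z_{j+1}$ have total length at most $C2^{f_{j+1}}\cdot m^5\cdot2^{vg-f_j}\le1$.*

(iii) *The answers of stage $i$ fill at most a fraction $9(\log m)^3/2^g\le1/v$ of any $k_{i+1}$-cell outside $Y_i$.*

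*Counting.* Fix a phase $j$ and put $D:=Z_{j+1}\setminus Z_j$. For $0\le i\le v$, let $N_i$ be the union of the $k_i$-cells that meet $Z_j\cup Y_0\cup\dots\cup Y_{i-1}$. Then $Z_j=N_0\subseteq N_1\subseteq\dots\subseteq N_v$.

Consider the answers of stage $i$. By (i) and (ii), those inside $N_i$ or outside $Z_{j+1}$ have total length at most 2. The set $Z_{j+1}\setminus N_{i+1}$ is a union of $k_{i+1}$-cells contained in $D\setminus Y_i$. By (iii), the answers in it have total length at most $|D|/v$. All the other answers lie in $D\cap(N_{i+1}\setminus N_i)$. Summing over $i$ gives
$$|D|\ge v(s/2-2)-|D|,$$
so $|D|>vs/8$. Summing over the phases gives $|Z_r|>rvs/8\ge C$, which is impossible. $\square$

### 5.4 Proof of Proposition 3.6

By the upper bound in Theorem 3.3, a set obtained from Part 2 of Lemma 3.8 at level $k$ has $E_1^m(X)\ge k-O(\log(m\log n))$. So it suffices to win at high enough levels.

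*Part 1.* Alice plays one stage of $m-1$ teams at level $\lfloor n/2\rfloor$, without blockers or recorders. She completes each request with a new vertex. The answers must be disjoint and have total length $(m-1)/2$, so she wins with $C=\lfloor m/2\rfloor-1$.

*Part 2.* Use Sect. 5.2 with $W=\lfloor(\epsilon/2)\log n\rfloor$. All levels are at least $(1-\epsilon/2)\log n-O(\log\log n)$, and $A$ tends to infinity with $n$.

*Part 3.* Use Lemma 5.5, in which $\log C-2\log m$ tends to infinity with $m$. $\square$

## 6 Discussion

We have shown that the Cognitive Distance of $m$ tasks characterizes their Information Distance to within $\log m+O(1)$, just as for plain complexity, once it exceeds a threshold of order $m\log m+\log n$. Below the threshold, self-delimiting programs carry an extra cost. For fixed $m$ we found this cost up to a constant. For large $m$ it doubles the coefficient of $\log m$.

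Some questions remain. When $m\log m$ is much larger than $\log n$, the bounds of Theorem 3.3 may differ by $\log\log\log m$, and we do not know which is closer to the truth. We have not determined $\Gamma(m,n)$ up to an absolute constant for unbounded $m<4\log^*n$, or for $m>2^{n/6}$. Finally, our results concern strings of equal length, as do Theorems 1.1 and 1.3 of Bauwens (2020b).
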